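# Parameterized complexity of location problems with mutual communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The p-center and the p-median problem with mutual communication are polynomially solvable on trees and NP-hard on a triangle. We ask on which networks they are fixed-parameter tractable in the number p of objects. We answer this for every minor-closed class of graphs, with edge lengths and nonnegative weights as part of the input, assuming FPT ≠ W[1].

The center problem, with objects allowed anywhere along the edges, is tractable exactly when the class has bonds of bounded size. For a fixed number q ≥ 3 of clients it is tractable exactly when the class omits some fan and some $K_{3,t}$. The median problem is tractable exactly when the class has bounded treewidth, and it is W[1]-hard on planar networks with three clients.

KEY WORDS & PHRASES: *location problems, mutual communication, fixed-parameter tractability, graph minors.*

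## 1. INTRODUCTION

In a location problem with mutual communication, p objects are placed on a network so that they are close to given clients and to each other. One minimizes either the largest weighted distance (MIN-MAX) or the sum of the weighted distances (MIN-SUM).

KOLEN [15] set the polynomial algorithms for trees against two reductions from CLIQUE. These reductions use only three clients, and only 3k objects for a clique of size k. The whole given graph is stored in the network. This suggests a question. Suppose that there are few objects, but that the network is large. Which networks can store a hard problem in this way?

NP-hardness does not decide the matter. Both problems are NP-hard on a triangle, but only because p is large. We therefore ask for algorithms whose running time is a function of p times a fixed polynomial. For a minor-closed class of networks the answer is as follows.

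| Problem | Such an algorithm exists if the class omits | Otherwise |
|---|---|---|
| MIN-MAX | some fan and some $K_{2,t}$ | W[1]-hard |
| MIN-MAX, at most q clients (q ≥ 3 fixed) | some fan and some $K_{3,t}$ | W[1]-hard |
| MIN-SUM, with or without such a bound on the clients | some planar graph | W[1]-hard |

The first condition says that the bonds, i.e., the minimal edge cuts, have bounded size. Trees have bonds of size one, and cacti have bonds of size at most two. The table also separates the two objectives. On outerplanar networks, for example, MIN-SUM is tractable while MIN-MAX is hard with three clients.

Section 2 collects the notions and the published results that we use. Section 3 states the problems and reviews earlier work. The algorithms are given in Section 4. Section 5 contains the reductions and the classification.

## 2. CONCEPTS OF PARAMETERIZED COMPLEXITY AND GRAPH MINORS

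We write N for the size of an instance. A problem is *fixed-parameter tractable* (FPT) in a parameter p if it can be solved in time $f(p)N^{O(1)}$ for a computable function f.

CLIQUE, with the clique size k as parameter, is W[1]-complete [6]. A polynomial reduction from CLIQUE in which p is bounded by a function of k therefore proves *W[1]-hardness*, which excludes fixed-parameter tractability unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), CLIQUE cannot be solved in time $f(k)N^{o(k)}$ [2].

A class of simple graphs is *minor-closed* if it is closed under deleting vertices and edges and under contracting edges. The *fan* $F_t$ consists of a path on t vertices and one further vertex adjacent to all of them. A *bond* of a connected graph is the set of edges between the two parts of a partition of the vertices into two connected sets. A bond of a connected minor, parallel edges allowed, extends to a bond of the whole graph. A *block* is a single edge or a 2-connected loopless multigraph; two vertices joined by parallel edges count as a block.

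We use three results.

**(A)** (ROBERTSON and SEYMOUR [20]) The graphs that do not have a given planar graph as a minor have bounded treewidth.

**(B)** (OPOROWSKI, OXLEY and THOMAS [17]) For every s, each sufficiently large 3-connected simple graph has as a minor either $K_{3,s}$ or the wheel with s spokes, which contains $F_s$.

**(C)** (ARNBORG, LAGERGREN and SEESE [1]) Consider a monadic second-order formula whose free variables are sets of vertices or edges, each variable with its own weight function. Finding a satisfying assignment of least total weight is FPT in the treewidth plus the length of the formula.

## 3. FORMULATION OF THE PROBLEMS

A *network* is a connected simple graph $G=(V,E)$ with positive rational edge lengths. Its *points* are the vertices and the points along the edges, and d denotes shortest-path distance. A *placement* assigns a point $x_j$ to each object $j=1,\dots,p$. Several objects may occupy the same point.

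**MIN-MAX** (the p-center problem with mutual communication)

INSTANCE: A network G, a set $Q\subseteq V$ of clients, nonnegative rational weights $\alpha(v,j)$ for $v\in Q$, $1\le j\le p$, and $\beta(i,j)$ for $1\le i<j\le p$, and a rational $B>0$.

QUESTION: Is there a placement in which all products $\alpha(v,j)d(v,x_j)$ and $\beta(i,j)d(x_i,x_j)$ are at most B?

**MIN-SUM** (the p-median problem with mutual communication)

INSTANCE: As above.

QUESTION: Is there a placement on vertices in which the sum of these products is at most B?

We treat MIN-MAX as a system of *bounds*
$$d(v,x_j)\le r(v,j),\qquad d(x_i,x_j)\le r(i,j),$$
with right-hand sides that are positive or infinite. A placement satisfying all bounds is *feasible*.

On trees, MIN-MAX is solved by the work of FRANCIS, LOWE and RATLIFF [9] and ERKUT, FRANCIS and TAMIR [7], and MIN-SUM by that of PICARD and RATLIFF [18]. This also covers two clients on any network, since the network maps onto a shortest path between them without increasing distances.

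For general networks, Theorem 5 of [15] gives W[1]-hardness of MIN-MAX, in present-day terms. The companion proof for MIN-SUM, of Theorem 6 in [15], does not work as printed. If the given graph has an edge, then putting each object at its own client costs exactly the threshold $\frac32(k^2+3k)$, whether or not there is a clique. The NP-hardness asserted there is true: TAMIR [21] proved it for the triangle. Our Theorem 5 supplies a reduction with the intended 3k objects and three clients, on a planar network.

For a fixed network and unbounded p, MIN-SUM is the minimum 0-extension problem, whose polynomial cases were determined by KARZANOV [14] and HIRAI [11]. REIDL and WAHLSTRÖM [19] give parameterized algorithms for it, in which the number of locations is the base of the exponential term. CHHAJED and LOWE [3] restrict the pattern of communication instead of the network, as do HANEY et al. [10] in their exact algorithms for the related problem of retracting a graph. Without communication, MARX and PILIPCZUK [16] solve the vertex p-center problem on planar networks in time $N^{O(\sqrt p)}$. We know of no earlier classification of networks with p as the parameter.

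## 4. TRACTABLE NETWORKS

For MIN-MAX we shall confine the objects to a subnetwork made of a bounded number of paths, and then solve the problem there.

A *piece* is a connected vertex set P whose set $\partial P$ of neighbours outside P has one or two elements. A piece is a component of $G-\partial P$, so there are polynomially many pieces. We write $\bar P$ for the subnetwork formed by the edges with an end in P.

A piece P is *critical for object j* if some point of $\bar P$ satisfies the bounds $r(v,j)$ of all clients $v\notin P$, but violates that of some client in P. It is *critical* if it is critical for some object. The points of an edge that violate a given client bound form an interval, so criticality can be tested in polynomial time.

Let P be a piece, or a union of pieces with the same neighbours. The *fold* of P is the following map $\rho:G\to G$, which is the identity outside $\bar P$.

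- If $\partial P=\{s\}$, then $\rho$ sends $\bar P$ to s.
- If $\partial P=\{s,s'\}$, let R be a shortest s–s′ path in $\bar P$, of length $\lambda$. Then $\rho$ sends $x\in\bar P$ to the point of R at distance $\min\{\lambda,d_{\bar P}(s,x)\}$ from s along R.

A fold fixes its image and sends every path to a walk that is no longer.

**LEMMA 1.** *If P is a piece that is not critical, or if P contains no client, then the fold of P sends feasible placements to feasible placements.*

PROOF. The fold increases no distance and fixes the clients outside P. Hence it preserves the bounds between objects and the bounds of those clients. An object that moves stays in $\bar P$. By the hypothesis it then satisfies the bounds of the clients in P as well. □

We next show that a network with small bonds has few disjoint critical pieces.

A *necklace* of a connected multigraph is a partition of its edges into connected subgraphs $D_1,\dots,D_l$, $l\ge3$, called *beads*, with the following property. Cyclically consecutive beads $D_i,D_{i+1}$ share exactly one vertex $w_i$, the $w_i$ are distinct, and all other pairs of beads are disjoint. When some edges are marked, we call a subgraph marked if it contains a marked edge.

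**LEMMA 2.** *Let H be a block whose bonds have at most b edges. If every necklace of H has fewer than four marked beads, then the number of marked edges is bounded by a function of b.*

PROOF. Give a single edge depth 0. The depth of any other block is the least h such that, for some edge e, all blocks left after deleting e have depth less than h. We first show that H has depth at most $b^2$. Bounds of this kind are known for matroids [4, 5]; we include the argument for graphs.

Take a largest bond, with sides X and Y. We may suppose that it has b edges. Let $X_1,X_2$ be the sides of a bond of $H[X]$ with $b'$ edges. We claim that $b'<b$.

If both $X_1$ and $X_2$ are adjacent to Y, then the edges leaving $X_1$ form a bond of H with more than $b'$ edges, and the claim follows. Otherwise, say that $X_2$ is not adjacent to Y. By Menger's theorem, $X_1$ contains two disjoint paths, each adjacent to both $X_2$ and Y. Extend them to a partition of $X_1$ into connected sets $Z,Z'$. The edges leaving $X_2\cup Z$ form a bond, and so do those leaving $X_2\cup Z'$. The sizes of these two bonds add up to more than $b+b'$, so again $b'<b$.

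The same holds for $H[Y]$. Deleting the edges between X and Y one at a time, and using induction on b, gives depth at most $b+(b-1)^2\le b^2$.

Now define $g(0,l)=1$ and $g(h,l)=l\,g(h-1,2l)$. We show by induction on h that, for $l\ge4$, a block H of depth at most h whose necklaces all have fewer than l marked beads has at most $g(h,l)$ marked edges. This is clear for a single edge.

Otherwise choose e as in the definition of depth. The blocks of $H-e$ form a chain between the ends of e. If there are at least two, they form a necklace with e. In any case fewer than l of them are marked.

Let D be one of these blocks, attached to the rest of H at u and u′. Suppose that D has a necklace with at least 2l marked beads. Set aside one bead containing u and one containing u′. The other beads form at most two runs, and one run contains at least $l-1$ marked beads. The beads of this run, with all the rest of H as one further bead, form a necklace of H with at least l marked beads. This is a contradiction.

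Hence H has at most $1+(l-1)g(h-1,2l)\le g(h,l)$ marked edges. The lemma follows with the bound $g(b^2,4)$. □

**LEMMA 3.** *If the bonds of G have at most b edges, one can find in polynomial time a vertex set T that meets every critical piece and has size at most $9p\,g(b^2,4)$.*

PROOF. Let $P_1,\dots,P_m$, $m\ge2$, be pairwise disjoint and nonadjacent pieces, all critical for the same object j. We show that $m\le g(b^2,4)$.

Choose a client $c_i\in P_i$ and a point $y_i\in\bar P_i$ that witness criticality. For $i\ne i'$ we have $d(c_i,y_{i'})\le r(c_i,j)<d(c_i,y_i)$, and therefore
$$d(c_i,y_{i'})+d(c_{i'},y_i)<d(c_i,y_i)+d(c_{i'},y_{i'}).\tag{1}$$
Let $\Pi_{ii'}$ be a shortest path from $c_i$ to $y_{i'}$. The paths $\Pi_{ii'}$ and $\Pi_{i'i}$ are disjoint, because exchanging their tails at a common point would contradict (1).

Each of these two paths meets both $\partial P_i$ and $\partial P_{i'}$. So every $\partial P_i$ has two elements, and $\partial P_i$ is linked to $\partial P_{i'}$ by two disjoint paths, possibly of length zero, that avoid $P_i\cup P_{i'}$. Replace each $\bar P_i$ by a marked edge between the two vertices of $\partial P_i$. In the resulting minor of G, any two marked edges lie on a cycle. Thus all marked edges lie in one block H.

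Suppose that H has a necklace with at least four marked beads. Merge consecutive beads until exactly four remain, all marked. Attach the rest of the minor to these beads and restore the subnetworks $\bar P_i$. After renumbering, we obtain a necklace $D_1,\dots,D_4$ of G with $c_i,y_i\in D_i$. Put $\lambda_i=d(w_{i-1},w_i)$, where $w_0=w_4$.

A path from $D_2$ to $D_1$ that avoids $w_1$ passes through $w_2,w_3,w_4$ in this order. Hence exactly one of the disjoint paths $\Pi_{12},\Pi_{21}$ contains $w_1$. By symmetry, let it be $\Pi_{12}$. Put
$$\sigma=d(c_1,w_1)+d(w_1,y_2)+d(c_2,w_2)+d(w_4,y_1).$$
For $\{i,i'\}=\{1,2\}$, the left side of (1) equals $\sigma+\lambda_3+\lambda_4$. By the triangle inequality, the right side is at most $\sigma+\lambda_1+\lambda_2$. Thus
$$\lambda_3+\lambda_4<\lambda_1+\lambda_2.$$
The pair $\{3,4\}$ gives the opposite inequality. So no such necklace exists, and Lemma 2 gives $m\le g(b^2,4)$.

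In any family of disjoint pieces, each piece is adjacent to at most two others. At least a third of them are therefore pairwise nonadjacent. It follows that a family of disjoint critical pieces has at most $3p\,g(b^2,4)$ members.

Choose greedily a maximal disjoint family of inclusion-minimal critical pieces. Let T consist of one vertex from each member and the neighbours of all members. Any critical piece P contains a minimal one, and so meets some member P′. If $P\subseteq P'$, then $P=P'$. Otherwise P, being connected, contains a vertex of $\partial P'$. In both cases P meets T. □

**LEMMA 4.** *Let G have neither $F_t$ nor $K_{3,t}$ as a minor, and let $T\subseteq V$ with $|T|\ge3$. One can find in polynomial time a set $U\supseteq T$, of size bounded by a function of t and $|T|$, such that every component of $G-U$ is a piece.*

PROOF. Start with $U=V$. As long as there is a piece P that avoids T, meets U and has $\partial P\subseteq U$, remove its vertices from U. Such a step makes P a component of $G-U$ and does not affect the components outside P. So all components of $G-U$ remain pieces.

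At termination, define a graph H on U. Join two vertices if they are adjacent in G or are the two neighbours of a component of $G-U$. Then H is a minor of G. Let $H^+$ arise from H by making T a clique.

Suppose that a set S of at most two vertices disconnects $H^+$. Some component of $H^+-S$ avoids T. The component of $G-S$ containing it is a piece that allows a further step, which is impossible. Hence $H^+$ is 3-connected or has three vertices.

If a graph has $F_{2s+1}$ or $K_{3,2s+1}$ as a minor, then after the deletion of any one edge it still has $F_s$ or $K_{3,s}$ as a minor. Indeed, the deletion may split the branch set of the apex of the fan, or that of one of the three hubs of $K_{3,2s+1}$. Then one of the two parts retains at least half of the adjacencies. Otherwise the deletion costs one vertex of the large side of $K_{3,2s+1}$, or one spoke of the fan, or it breaks the path of the fan in one place.

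At most $e=\binom{|T|}2$ edges were added to H. Thus $H^+$ has neither $F_s$ nor $K_{3,s}$ as a minor for $s=2^e(t+1)$, and (B) bounds $|U|$. □

The last lemma uses the familiar fact that closure under a majority operation reduces consistency to pairwise consistency [13].

**LEMMA 5.** *Let $G_0$ be a subnetwork of G with the same distances as in G, given as a subdivision of a multigraph with m edges. The existence of a feasible placement on $G_0$ can be decided in time $m^p5^{p^2}N^{O(1)}$.*

PROOF. Call the m subdivided edges *links*. Guess a link for each object j, and let $z_j$ be its coordinate along that link.

The distance between objects i and j is the minimum of at most five expressions. Four correspond to the choices of an end of each link. The fifth is $|z_i-z_j|$, if the links coincide. For each pair, guess an expression and require it to be at most $r(i,j)$. Together with the ranges of the coordinates, this defines a polytope Z by inequalities of the forms $\pm z_i\pm z_j\le\text{const}$ and $\pm z_j\le\text{const}$.

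The client bounds exclude polynomially many open intervals for each coordinate. Each such interval gives a disjunction "$z_j\le a$ or $z_j\ge a'$". We must choose one half-space from each disjunction so that the chosen half-spaces have a common point in Z.

The coordinatewise median of three points of Z lies in Z. To see this for an inequality $\pm z_i\pm z_j\le\text{const}$, note that one of the three points is at least as large as the median in both signed coordinates.

Consequently, if the chosen half-spaces meet pairwise in Z, they have a common point in Z. This follows by induction on their number. Take three points of Z that lie in all the half-spaces except possibly the first, the second and the third, respectively. Each half-space contains two of these points, and hence contains their median.

Linear programming tells whether Z is empty, and which half-spaces and pairs of half-spaces miss Z. Avoiding these choices is an instance of 2-SATISFIABILITY. □

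**THEOREM 1.** *MIN-MAX is FPT*

*(i) in $p+b$, on networks whose bonds have at most b edges;*

*(ii) in $p+|Q|+t$, on networks that have neither $F_t$ nor $K_{3,t}$ as a minor.*

PROOF. We may assume $|V|\ge3$. In case (i), take T from Lemma 3, and note that G has neither $F_{b+1}$ nor $K_{3,b+1}$ as a minor. In case (ii), take $T=Q$. Enlarge T to three vertices if necessary, and obtain U from Lemma 4.

In case (i), no component of $G-U$ is critical, and we fold each component separately. In case (ii), no component contains a client, and we fold together all components with the same neighbours.

Let $G_0$ be the image of the composition of these folds. By Lemma 1, if there is a feasible placement, then there is one on $G_0$. The composition fixes $G_0$ and lengthens no path, so $G_0$ has the same distances as G.

Finally, $G_0$ is a subdivision of a loopless multigraph on U. Two vertices of U are joined by at most b links in case (i), by the bound on the bonds, and by at most two links in case (ii). Lemma 5 completes the proof. □

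For MIN-SUM a standard argument is enough.

**THEOREM 2.** *MIN-SUM is FPT in p plus the treewidth of G.*

PROOF. Use vertex-set variables $X_j$, each required to be a singleton, and edge-set variables $E_{ij}$, each required to connect $X_i$ to $X_j$. These requirements form a monadic second-order formula whose length depends only on p.

Give a vertex x the weight $\sum_{v\in Q}\alpha(v,j)d(v,x)$ in $X_j$. Give an edge the weight $\beta(i,j)$ times its length in $E_{ij}$. The least total weight is the optimum of MIN-SUM, and (C) applies. □

## 5. INTRACTABLE NETWORKS

The theorems of this section rest on reductions from the following problem.

**CLIQUE**

INSTANCE: A simple graph G′ with at least one edge, and an integer k with $2\le k\le|V(G')|$.

QUESTION: Does G′ have k pairwise adjacent vertices?

For MIN-MAX we first rewrite this question. Number the vertices of G′ from 1 to n and its edges from 1 to m. Let edge $\xi$ have ends $u(\xi)<u'(\xi)$. Introduce a real variable $\eta_i\in[1,n]$ for each $i\le k$, and a variable $\xi_\pi\in\{1,\dots,m\}$ for each pair $\pi=(i,i')$ with $i<i'\le k$. There is a k-clique if and only if the equations
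$$u(\xi_\pi)=\eta_i,\qquad u'(\xi_\pi)=\eta_{i'}$$
have a solution. Splitting each equation into two inequalities gives a system
$$f_\gamma(\xi_{\pi(\gamma)})\le\sigma_\gamma\,\eta_{i(\gamma)}\qquad(\gamma=1,\dots,\Gamma),\tag{2}$$
where $\Gamma=4\binom k2$, $\sigma_\gamma=\pm1$, and $f_\gamma$ takes integer values in $[-n,n]$. Put
$$\kappa=14n,\qquad \Delta=\kappa m(\Gamma+2),\qquad L=10\Delta .$$

A *frame* is a network with three clients $s_1,s_2,s_3$ such that

- $s_1s_3$ and $s_2s_3$ are edges of length 8L;
- every other path from $s_3$ to $s_1$ or $s_2$ has length at least 9L;
- $d(s_1,s_2)=8L$.

Write $d_i(x)=d(s_i,x)$. An object x is *central* if it is subject to the bounds $d_1(x),d_2(x)\le4L+\Delta$. It then lies on neither of the edges $s_1s_3$, $s_2s_3$, and $d_i(x)\ge4L-\Delta$ for $i=1,2,3$.

The next lemma represents a real variable by four objects that can only move together. We call them a *dial*.

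**LEMMA 6.** *Let G be a frame, and let $I\subseteq[0,\Delta]$ be an interval with integer ends. There is a system of bounds on four objects, involving only the clients $s_1,s_2,s_3$, whose feasible placements correspond one to one to the numbers $\omega\in I$. For a central object x and an integer h with $|h|\le\Delta$, each of the conditions*
$$d_1(x)\le4L+h+\omega,\quad d_2(x)\le4L+h-\omega,\quad d_3(x)\le8L-\omega,\quad d_3(x)\le8L+\omega$$
*is equivalent to a bound between x and one of the four objects.*

PROOF. Identify the path $s_1s_3s_2$ with the interval $[-8L,8L]$. The objects $o_1,\dots,o_4$ are to lie at
$$-7L-\omega_1,\qquad -L-\omega_2,\qquad L-\omega_3,\qquad 7L-\omega_4,$$
with each $\omega_i\in I$.

Bound the distances from $o_i$ to the two ends of its intended edge so that, along this edge, exactly these positions are allowed. Each of the two bounds is less than 8L, and their sum is less than 9L. Shortest paths from $o_i$ to the two ends must therefore cover the edge together, while neither contains all of it. So $o_i$ does lie on the edge.

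The distances $d(o_1,o_2)$, $d(o_2,o_3)$, $d(o_3,o_4)$ and $d(o_4,o_1)$ are now
$$6L+\omega_1-\omega_2,\quad 2L+\omega_2-\omega_3,\quad 6L+\omega_3-\omega_4,\quad 10L+\omega_4-\omega_1 .$$
The last is attained through $s_2$ and $s_1$. Bounding them by 6L, 2L, 6L and 10L says exactly that all $\omega_i$ have a common value $\omega$.

For a central x we have
$$\begin{aligned}
d(o_1,x)&=\min\{L-\omega+d_1(x),\ 7L+\omega+d_3(x)\},\\
d(o_4,x)&=\min\{L+\omega+d_2(x),\ 7L-\omega+d_3(x)\},\\
d(o_2,x)&=\min\{L+\omega+d_3(x),\ 7L-\omega+d_1(x)\},\\
d(o_3,x)&=\min\{L-\omega+d_3(x),\ 7L+\omega+d_2(x)\}.
\end{aligned}$$
Each second term exceeds 10L. Bounding these four distances by $5L+h$, $5L+h$, $9L$ and $9L$, respectively, gives the four conditions. □

In the next two proofs we use a dial with range $[1,n]$ for each $\eta_i$, and a dial $\omega_\pi$ with range $[\kappa,\kappa m]$ for each pair $\pi$. A solution of (2) is encoded by setting $\omega_\pi=\kappa\xi_\pi$. A placement is decoded by taking for $\xi_\pi$ an integer nearest to $\omega_\pi/\kappa$. When $\gamma$ is fixed, we write $\omega$, $\xi$, $\eta$ for $\omega_{\pi(\gamma)}$, $\xi_{\pi(\gamma)}$, $\eta_{i(\gamma)}$. Both reductions have $p=O(k^2)$, and all their lengths and finite bounds are polynomially bounded integers.

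**THEOREM 3.** *MIN-MAX with three clients is W[1]-hard in p on fans, and also on minors of the graphs $K_{3,t}$.*

PROOF. For $\gamma\le\Gamma$ and $\zeta\le m$, take a vertex $v_{\gamma\zeta}$ and join it to $s_3$ by an edge of length $8L+f_\gamma(\zeta)$. Put $\theta_{\gamma\zeta}=\kappa(m\gamma+\zeta)$. These numbers are distinct multiples of $\kappa$, all at most $\Delta$. Add the edges $s_1s_3$ and $s_2s_3$, and complete the network in one of two ways.

- Put all the $v_{\gamma\zeta}$ on one $s_1$–$s_2$ path of length 8L, with $v_{\gamma\zeta}$ at distance $4L+\theta_{\gamma\zeta}$ from $s_1$. This gives a fan.
- Join each $v_{\gamma\zeta}$ to $s_1$ and $s_2$ by edges of lengths $4L+\theta_{\gamma\zeta}$ and $4L-\theta_{\gamma\zeta}$. This gives a minor of $K_{3,\Gamma m+2}$.

Either network is a frame in which $d_1(v_{\gamma\zeta})=4L+\theta_{\gamma\zeta}$. For each $\gamma$, take a central object $x_\gamma$ and use Lemma 6 to require
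$$d_1(x_\gamma)\le4L+\kappa m\gamma+\omega,\qquad d_2(x_\gamma)\le4L-\kappa m\gamma-\omega,\qquad d_3(x_\gamma)\le8L+\sigma_\gamma\eta .$$

A solution of (2) gives a feasible placement with $x_\gamma=v_{\gamma\xi}$.

Conversely, consider a feasible placement. The first two conditions hold with equality, and $x_\gamma$ lies on a shortest $s_1$–$s_2$ path. By the third condition, a shortest path from $x_\gamma$ to $s_3$ avoids $s_1$ and $s_2$. It therefore ends with a whole edge $v_{\gamma'\zeta}s_3$, and
$$d(x_\gamma,v_{\gamma'\zeta})+f_{\gamma'}(\zeta)\le\sigma_\gamma\eta .\tag{3}$$
Comparing distances from $s_1$, we get $|\kappa m\gamma+\omega-\theta_{\gamma'\zeta}|\le2n$. Hence $|\theta_{\gamma\xi}-\theta_{\gamma'\zeta}|\le2n+\kappa/2<\kappa$, so that $(\gamma',\zeta)=(\gamma,\xi)$. Now (3) implies (2). □

**THEOREM 4.** *MIN-MAX is W[1]-hard in p on minors of the graphs $K_{2,t}$.*

PROOF. Take a triangle $s_1s_2s_3$ with edges of length 8L. For $\gamma\le\Gamma$ and $\zeta\le m$, add a client $v_{\gamma\zeta}$. Join it to $s_1$ by an edge of length $4L-\kappa\zeta$, and to $s_2$ by an edge of length $4L+\kappa\zeta+n+f_\gamma(\zeta)$. These two edges form a path $R_{\gamma\zeta}$ of length
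$$8L+n+f_\gamma(\zeta)\in[8L,\,8L+2n].$$
The network is a frame and a minor of $K_{2,\Gamma m+2}$. For a central object on $R_{\gamma\zeta}$, both $d_1$ and $d_2$ are measured along that path.

For each $\gamma$, take central objects $x_\gamma$ and $y_\gamma$, and require
$$d_1(x_\gamma)\le4L+\omega,\qquad d_2(x_\gamma)\le4L+2n-\omega,\qquad d(x_\gamma,y_\gamma)\le L,$$
$$d(v_{\gamma\zeta},x_\gamma)\le8L-10n\quad(\zeta=1,\dots,m).\tag{4}$$
If $\sigma_\gamma=1$, also require $d_1(y_\gamma)\le4L+\eta$ and $d_2(y_\gamma)\le4L+n$. If $\sigma_\gamma=-1$, require $d_1(y_\gamma)\le4L+n$ and $d_2(y_\gamma)\le4L-\eta$.

Given a solution of (2), put $x_\gamma$ on $R_{\gamma\xi}$ at distance $4L+\kappa\xi$ from $s_1$. Its distance to $v_{\gamma\zeta}$ is

- $2\kappa\xi$ if $\zeta=\xi$;
- at most $8L-\kappa$, through $s_1$, if $\zeta>\xi$;
- at most $8L-\kappa+4n$, through $s_2$, if $\zeta<\xi$.

So (4) holds. Put $y_\gamma$ on the same path, at distance $4L+n$ from $s_2$ if $\sigma_\gamma=1$, and from $s_1$ if $\sigma_\gamma=-1$. Its distance to the other end is $4L+f_\gamma(\xi)$. All bounds are satisfied.

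Conversely, consider a feasible placement. Since $d_1+d_2\ge8L$ everywhere, we have $d_1(x_\gamma)\ge4L+\omega-2n$ and $d_2(x_\gamma)\ge4L-\omega$. If $x_\gamma$ were not on $R_{\gamma\xi}$, every path from it to $v_{\gamma\xi}$ would pass through $s_1$ or $s_2$. Such a path has length at least
$$8L-|\omega-\kappa\xi|-2n\ge8L-9n,$$
contrary to (4). So $x_\gamma$ is on $R_{\gamma\xi}$. As both objects are central and $d(x_\gamma,y_\gamma)\le L$, the object $y_\gamma$ is on this path too. Therefore
$$8L+n+f_\gamma(\xi)=d_1(y_\gamma)+d_2(y_\gamma)\le8L+n+\sigma_\gamma\eta,$$
which is (2). □

We turn to MIN-SUM. The use of three objects for each clique vertex comes from [15]. A planar network cannot carry the edges of G′ themselves, so we store them as small changes in the distances across a disc. Realizing distances by a system of chords is a known device; see HURKENS et al. [12].

**THEOREM 5.** *MIN-SUM is W[1]-hard in p on planar networks with three clients, even with polynomially bounded integer lengths and weights. Under ETH it cannot be solved on these instances in time $f(p)N^{o(p)}$.*

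PROOF. This time number the vertices of G′ from 0 to n. Let $\chi(u,v)=0$ if u and v are adjacent, and $\chi(u,v)=1$ otherwise. In particular, $\chi(u,u)=1$. For $1\le\mu,\nu\le n$ put
$$\varepsilon(\mu,\nu)=\chi(\mu,\nu)-\chi(\mu-1,\nu)-\chi(\mu,\nu-1)+\chi(\mu-1,\nu-1)\in[-2,2].$$

*The chords.* On a circle, choose rational points in the cyclic order
$$s_1,\ a_n,\dots,a_0,\ s_2,\ b_0,\dots,b_n,\ s_3,\ c_n,\dots,c_0 .$$
The $s_i$ are the clients. The other points are *ports*, arranged in three *rows*. Choose a further point $a_{\mu-1/2}$ between $a_{\mu-1}$ and $a_\mu$, and likewise in the other rows. For all $\mu,\nu$ draw the chords
$$a_{\mu-1/2}b_{\nu-1/2},\qquad b_{\mu-1/2}c_{\nu-1/2},\qquad a_{\mu-1/2}c_{\nu-1/2},$$
with weights 3, 3 and $3+\varepsilon(\mu,\nu)$, respectively. Let $\delta$ denote the total weight of the chords that separate two ports.

The first chord separates $a_u$ from $b_v$ when exactly one of $u\ge\mu$, $v\ge\nu$ holds. The same rule applies to the second chord and the ports $b_u,c_v$. The third chord separates $a_u$ from $c_v$ when both inequalities hold or neither does. For any other combination of a chord and two rows, separation depends on only one of the two indices.

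Write $\equiv$ for equality up to a function of u plus a function of v. Summing over the chords gives $\delta(a_u,b_v)\equiv\delta(b_u,c_v)\equiv-6uv$ and $\delta(a_u,c_v)\equiv6uv+2\chi(u,v)$. Equivalently,
$$\delta(a_u,b_v)\equiv\delta(b_u,c_v)\equiv3(u-v)^2,\qquad \delta(a_u,c_v)\equiv-3(u-v)^2+2\chi(u,v).\tag{5}$$

*The objects.* Take objects $x_j,y_j,z_j$ for $j=1,\dots,k$, and put $M=kn^2$. Give the pairs $x_jy_j$ and $y_jz_j$ weight M. For $i\ne j$, give the pairs $x_iy_j$ and $x_iz_j$ weight 1. All other pairs have weight 0. The total weights at $x_j$, $y_j$ and $z_j$ are
$$W_a=M+2(k-1),\qquad W_b=2M+k-1,\qquad W_c=M+k-1 .$$

Call a placement *regular* if it has the form $x_j=a_{u_j}$, $y_j=b_{v_j}$, $z_j=c_{w_j}$. By (5), the weighted sum of $\delta$ over all pairs of objects is then
$$\Phi+\sum_j\big[\phi_a(u_j)+\phi_b(v_j)+\phi_c(w_j)\big].$$
Here $\phi_a,\phi_b,\phi_c$ are efficiently computable, polynomially bounded integer functions that do not depend on j, and $\Phi=\sum_j\Phi_j$ with
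$$\Phi_j=3M\big[(u_j-v_j)^2+(v_j-w_j)^2\big]+\sum_{i\ne j}\big[3(u_i-v_j)^2-3(u_i-w_j)^2+2\chi(u_i,w_j)\big].$$
If $v_j\ne w_j$, then $\Phi_j\ge3M-3(k-1)n^2>0$. If $v_j=w_j$, the squares in the sum over i cancel. Hence $\Phi\ge0$, with equality if and only if $u_j=v_j=w_j$ for all j and $u_1,\dots,u_k$ form a k-clique.

*The network.* Let J be the least integer that bounds the total chord weight and all values of $|\phi_a|,|\phi_b|,|\phi_c|$. Put
$$R=7nJ,\qquad B_0=kR(W_a+W_b+W_c),\qquad S=B_0+1 .$$
The chords cut the disc into $O(n^4)$ cells. The vertices of G are the cells, the ports and the clients. There are three kinds of edges.

- Two cells that share a segment of a chord are joined by an edge whose length is the weight of that chord.
- The port $a_u$ is joined to the cell on whose boundary it lies by a *spoke* of length $R-\phi_a(u)/W_a$. The other rows are treated likewise.
- Consecutive ports and clients on the circle are joined by a *rim edge*. Its length is S if it meets a client, and 6J otherwise.

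The network is planar, and all lengths are at least 1. Within the cells, the distance between two cells is the total weight of the chords separating them. Indeed, every path crosses these chords, and a generic straight segment crosses each of them once and no others.

The distance between ports in different rows is $\delta$ plus the lengths of their two spokes. This route has length at most $2R+3J$. Any path between the ports that uses a rim edge passes through a client, or uses at least four spokes, or uses two spokes and a rim edge. Its length is then at least $2S$, $4R-4J$ or $2R+4J$, respectively, and each of these exceeds $2R+3J$.

The spoke lengths cancel the functions $\phi$. Thus the weighted distances between the objects of a regular placement add up to
$$B_0+\Phi .\tag{6}$$

*The client weights.* Each row, with the two adjacent clients, forms a *side* of length $\Lambda=2S+6nJ$. Any other path between the ends of a side has length at least $2S+2R-2J\ge\Lambda+1$. So the distances from a vertex to these two ends add up to $\Lambda$ if the vertex is on the side, and to at least $\Lambda+1$ otherwise.

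Assign $x_j$, $y_j$, $z_j$ to the sides containing the rows a, b, c, respectively. Give each object weight S to both ends of its side and weight 0 to the third client. Put $B=3kS\Lambda+B_0$.

By (6), a k-clique gives a regular placement of cost B.

Conversely, consider a placement of cost at most B. Since $S>B_0$, every object is on its own side, and the weighted distances between objects add up to at most $B_0$. Suppose that one of $x_j,y_j,z_j$ is at a client. That client lies on only two sides, so one of the three objects is at another vertex. Then $d(x_j,y_j)+d(y_j,z_j)\ge S$, which costs more than $B_0$. Hence the placement is regular. By (6) we have $\Phi=0$, so G′ has a k-clique.

Multiplying the lengths and B by $W_aW_bW_c$ makes them polynomially bounded integers. As $p=3k$, the assertion about ETH follows as well. □

Complete enumeration solves MIN-SUM in time $N^{p+O(1)}$. Under ETH, therefore, planarity can improve this exponent by at most a constant factor, in contrast with the result of [16].

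**THEOREM 6.** *Let $\mathcal C$ be a minor-closed class of simple graphs, and fix $q\ge3$. Consider networks whose graph is in $\mathcal C$, with parameter p.*

*(a) MIN-MAX is FPT if $\mathcal C$ omits some fan and some $K_{2,t}$, or equivalently, if the bonds in $\mathcal C$ have bounded size. Otherwise it is W[1]-hard.*

*(b) MIN-MAX with at most q clients is FPT if $\mathcal C$ omits some fan and some $K_{3,t}$. Otherwise it is W[1]-hard.*

*(c) MIN-SUM is FPT if $\mathcal C$ omits some planar graph. Otherwise it is W[1]-hard, even with three clients.*

PROOF. We first prove the equivalence in (a). Both $F_t$ and $K_{2,t}$ have a bond with t edges. Conversely, let $t\ge3$, and suppose that a simple graph has a bond with more than $t^4$ edges. One side contains more than $t^2$ ends of these edges. Contract the other side to a vertex, and take a minimal tree in the first side that contains these ends.

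If the tree has at least t leaves, contracting its other vertices gives a $K_{2,t}$ minor. Otherwise the tree is covered by fewer than t paths. One of them contains at least t ends, which gives an $F_t$ minor.

Now (a) follows from Theorems 1(i), 3 and 4, and (b) from Theorems 1(ii) and 3. Part (c) follows from (A) and Theorems 2 and 5. □

We end by noting that the dependence on p cannot be made polynomial once $\mathcal C$ contains a cycle, unless P = NP. Such a class contains the triangle, and for MIN-SUM we can apply [21].

For MIN-MAX there is a continuous version of the hardness of retraction to a cycle [8]. Take $\Delta=2$, $L=20$, and a triangle with edges of length 8L. For each vertex v of a graph G′, use a dial $\omega_v\in[0,2]$ and two more objects:

- a central object $x_v$ with $d_1(x_v)\le4L+\omega_v$ and $d_2(x_v)\le4L-\omega_v$;
- an object $z_v$ within distance L of both $o_2$ and $o_3$ of this dial.

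Then $d(x_u,z_v)=12L-|\omega_u-\omega_v|$. Bound this distance by $12L-1$ for each edge uv of G′. The bounds can be met exactly when G′ is 3-colourable, the colours being $\lfloor\omega_v\rfloor$.
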